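\documentclass[doublecol]{epl2}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dop}{\mathcal{D}}

\begin{document}

\title{The number of asynchronous states in populations of sparsely connected pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\abstract{We count the stationary solutions of the population model for sparsely connected $\delta$-pulse-coupled oscillators without assuming that excitations preserve the order of phases. We require only that they keep the phase between reset and threshold. If the mean degree $m$ is at most 1, there is at most one stationary solution. For every $m>1$ we construct a discontinuous, piecewise linear phase response curve, tuned to $m$, with infinitely many locally stable stationary solutions, whose rates approach an arithmetic progression. For each $m>1$, the largest possible number of stationary solutions with excitation rate up to $\Lambda$ grows like $\Lambda$. If one curve has to attain the number throughout a fixed compact interval of mean degrees above 1, it grows like $\sqrt{\Lambda}$. Both upper bounds follow from a spanning-tree formula for the firing rate.}

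\maketitle

Populations of pulse-coupled oscillators serve as models for neurons, heart cells, and other rhythmic units \cite{Winfree,Mirollo}. For large populations, asynchronous states are the stationary solutions of an evolution equation for the phase density \cite{Abbott,Omurtag}, and the number of these solutions limits how many different firing rates a population can hold. With all-to-all coupling and infinitesimal pulses there is at most one \cite{Mauroy,Carrillo}. Populations of noisy integrate-and-fire neurons are known to allow two \cite{Caceres,Dumont} or three \cite{Perthame}. Arbitrarily many equilibria occur in network models whose input-output function can be chosen at will \cite{Avram}, but for oscillators this function is an outcome of the dynamics and cannot be prescribed. Rothkegel and Lehnertz \cite{RL} introduced a model for sparse connectivity, in which pulses keep a finite size. They showed that its stationary solution is unique if the phase transition curve is non-decreasing and crosses the identity from below. Strong stimuli, however, can reverse the order of phases \cite{Winfree,Guevara}, which causes multistability already for a single oscillator with delayed feedback \cite{Klinshov}. For the sparse model with such curves, we know of no earlier upper bound on the number of stationary solutions and of no example with more than one.

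In this Letter, we determine up to constant factors how many stationary solutions the model of \cite{RL} can have. Monotonicity can be dropped from the uniqueness theorem precisely if the mean degree is at most 1. For every larger mean degree, the number of stable solutions can grow linearly with the range of rates, and the total number cannot grow faster. If the mean degree is not tuned, the linear law is replaced by a square-root law.

Each oscillator has a phase $\phi\in[0,1)$ with $\dot\phi=1$. An excitation moves the phase to $R(\phi)=\phi+\Delta(\phi)$, where $\Delta$ is the phase response curve (PRC) and $R$ the phase transition curve. Throughout, $R$ is Borel measurable and
\begin{equation}\label{eq:range}
0\le R(\phi)\le 1 ,
\end{equation}
which are the bounds imposed on integrate-and-fire oscillators in \cite{RL}. An oscillator that reaches 1, by convection or by a jump, fires and restarts at 0. Every firing excites on average $m>0$ randomly chosen oscillators. The phase density $\rho$ and the excitation rate $\lambda$ then obey
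\begin{equation}\label{eq:model}
\begin{aligned}
\partial_t\rho&=-\partial_\phi\rho-\lambda\rho+\lambda R_*\rho ,\\
\lambda/m&=\rho(1)+\lambda\int_{\{R=1\}}\rho\,d\phi ,
\end{aligned}
\end{equation}
where $R_*\rho$ is the image of $\rho$ under $R$, restricted to $[0,1)$, and the flux $\lambda/m$ re-enters at $\phi=0$. We use the stochastic interpretation of \eqref{eq:model} given in \cite{RL}. A solution consists of a locally bounded rate $\lambda(t)\ge0$ and the distribution $\rho(\cdot,t)$ of an oscillator driven by Poisson excitations of this rate, such that the mean firing rate equals $\lambda(t)/m$ for almost all $t$.

For constant $\lambda>0$, we call the passage from $\phi=0$ to the next firing a cycle. Let $T$ be its duration, $N$ its number of excitations, and $\phi_a$ the phase at age $a$. An oscillator that is left alone for one time unit fires. Hence $T\le N+1$ and
\begin{equation}\label{eq:tail}
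\Pr(N\ge l)\le(1-e^{-\lambda})^l .
\end{equation}
Cycles are independent, so there is a single invariant density $\rho_0$. It is given by $\int f\rho_0\,d\phi=\Ex\int_0^Tf(\phi_a)\,da/\Ex T$, and its firing rate is $1/\Ex T$. By Wald's identity, stationary solutions correspond one-to-one to the roots of
\begin{equation}\label{eq:h}
h(\lambda)=m,\qquad h(\lambda):=\lambda\,\Ex T=\Ex N .
\end{equation}
This is the exit-time relation of \cite{RL}, where $h/m$ is called $I$. We write $n(m,\Lambda)$ for the number of stationary solutions with $\lambda\le\Lambda$, that is, with firing rate at most $\Lambda/m$.

Our main tool for upper bounds is the representation
\begin{equation}\label{eq:tree}
h(\lambda)=\lambda\,\frac{P(\lambda)}{Q(\lambda)}
=\lambda\,\frac{\sum_{l\ge0}P_l\,\lambda^l/l!}{\sum_{l\ge0}Q_l\,\lambda^l/l!},
\end{equation}
with coefficients $P_l,Q_l\in[0,1]$ that depend only on $R$, and $P_0=Q_0=1$. It is a continuous-state version of the Markov chain tree theorem, which has been used to limit the precision of finite-state estimators \cite{Leighton} and the shapes of steady-state responses \cite{Floyd}. The following three statements hold for every $R$ that satisfies \eqref{eq:range}.

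(i) \emph{For $m\le1$ there is at most one stationary solution, and for $m<1$ there is exactly one.}

(ii) \emph{For all $m,\Lambda>0$,}
\begin{equation}\label{eq:linear}
n(m,\Lambda)\le e\Lambda+\ln(1+e\Lambda/m).
\end{equation}

(iii) \emph{For $1\le m_1<m_2$ and $w:=\ln(m_2/m_1)$,}
\begin{equation}\label{eq:sqrt}
\frac1w\int_{m_1}^{m_2}n(m,\Lambda)\,\frac{dm}{m}\le7\sqrt{\Lambda/w}.
\end{equation}

\smallskip

We next give examples which show that neither the threshold in (i) nor the orders of growth in (ii) and (iii) can be improved. We call a stationary solution $(\rho_0,\lambda)$ stable if there are $C,\delta>0$ with the following property. For all small $\varepsilon$, each initial probability density with $\sup|\rho(\cdot,0)-\rho_0|\le\varepsilon$ generates a unique solution, which exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:stable}
|\lambda(t)-\lambda|+\int_0^1|\rho(\phi,t)-\rho_0(\phi)|\,d\phi\le C\varepsilon e^{-\delta t}.
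\end{equation}
Our main result is the following.

(iv) \emph{Let $m>1$, $M:=m+1/(m-1)$, and $k_0:=\lceil c\ln M\rceil$, where $c$ is a sufficiently large absolute constant. There is a PRC with 18 linear pieces, depending on $m$, which has for every integer $k\ge k_0$ a stationary solution with}
\begin{equation}\label{eq:ladder}
|\lambda_k-17\pi k|\le e^{-k}.
\end{equation}
\emph{This solution is stable for even $k$ and linearly unstable for odd $k$. Any finite number of these solutions persist, with slightly shifted rates and unchanged stability, for a suitable smooth periodic PRC.}

The spacing in \eqref{eq:ladder} does not depend on $m$. At $m=1$, the largest possible value of $\liminf_{\Lambda\to\infty}n(m,\Lambda)/\Lambda$ therefore jumps from 0 to a value between $1/(17\pi)$ and $e$. For large $m$, the example has $m/(34\pi)-O(\ln m)$ or more stable states whose firing rates lie below the intrinsic frequency 1. By (ii), no PRC has more than $em+2$ stationary solutions in this range.

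To define the PRC, we put $\tau=1/17$ and
\begin{equation}\label{eq:parameters}
\begin{gathered}
q=1-p=\frac1{m+1},\qquad p_0=1-q_0=\frac{(m-1)q}2,\\
c_j=\Big(\frac52+3j\Big)\tau,\qquad
\theta_j=q\Big(1-\frac12\sin\frac{j\pi}2\Big).
\end{gathered}
\end{equation}
We call $[b,b+2\tau)$ a trial segment with parameter $\theta\in(0,1)$ if on this segment
\begin{equation}\label{eq:trialR}
R(b+x)=1+x-\min\{x/\theta,\,2\tau\}.
\end{equation}
The interval $[0,2\tau)$ is a trial segment with parameter $q_0$. It is followed by the main segment $[2\tau,c_0)$, on which
\begin{equation}\label{eq:mainR}
R(2\tau+x)=
\begin{cases}
1+x-\min\{x/q,\tau/2\},&x<q\tau,\\
c_4,&x\ge q\tau .
\end{cases}
\end{equation}
For $j=0,\dots,3$, the interval $[c_j,c_j+\tau)$ is a counter segment with
\begin{equation}\label{eq:counterR}
R(c_j+x)=c_{(j+1)\bmod4}+x ,
\end{equation}
and $[c_j+\tau,c_{j+1})$ is a trial segment with parameter $\theta_j$. On the remaining interval $Z=[c_4,1)$, of length $5\tau/2$, we set $R=2\tau$. Apart from their left ends, which are sent to 1, the trial segments and the main segment are mapped into $Z$.

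For large $\lambda$, an oscillator goes through a sequence of trials. After a waiting time $x$ it is placed at a distance from the threshold that is proportional to $x$. It then either fires or is thrown back to $2\tau$ by the next excitation. The outcome depends on a ratio of two waiting times, so its probability is independent of $\lambda$, and \eqref{eq:parameters} makes the mean number of excitations equal to $m$. Rarely, the oscillator crosses the main segment without being excited. It then spends exactly the time $\tau$ in the counter segments, where it counts excitations modulo 4. The distribution of this count oscillates with $\lambda$ and is read out through the $\theta_j$. Counting costs $\lambda\tau$ excitations on average, which would mask the oscillation. The piece of slope 1 in \eqref{eq:mainR} has just the length that cancels this cost. The result is
\begin{equation}\label{eq:asymptotics}
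h(\lambda)=m+\frac{m-1}2\,e^{-3\lambda\tau/2}\big[\sin\lambda\tau+r(\lambda)\big]
\end{equation}
with an exponentially small remainder $r$.

The example is tuned to $m$, and (iii) shows that linear growth cannot hold throughout an interval of mean degrees. The order permitted by (iii) is attained.

(v) \emph{Let $1<m_1<m_2$. There is $c'>0$ such that, for every large $\Lambda$, some step function $R$ (depending on $m_1$, $m_2$, and $\Lambda$) has $n(m,\Lambda)\ge c'\sqrt\Lambda$ for all $m\in[m_1,m_2]$.}

Both examples involve large phase jumps. Uniqueness is not restored, however, by asking for weak excitatory pulses that almost preserve order.

(vi) \emph{For every $\delta>0$ there are a mean degree $m$ and a PRC with $0<\Delta\le\delta$ and non-decreasing $R(\phi)+\delta\phi$ that give infinitely many stationary solutions.}

To summarize, under the sole condition \eqref{eq:range} the uniqueness theorem of \cite{RL} extends to all PRCs for $m\le1$ and for no larger $m$. Above this threshold, the maximal number of asynchronous states is of order $\Lambda$ for a tuned mean degree and of order $\sqrt\Lambda$ over an interval of mean degrees. All statements concern the infinite population. We have not estimated the basins or relaxation rates in (iv), and we have not determined the stability of the solutions in (v) and (vi). The PRCs were designed to be extremal, and it remains open how many states measured curves can support.

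\smallskip

The remainder of the Letter contains the proofs. Let $H(\phi)$ be the mean number of excitations up to the next firing for an oscillator that starts at $\phi$. Thus $H(0)=h$ and $H(1)=0$. The bound \eqref{eq:tail} holds for every starting phase, so $H$ is bounded, and
\begin{equation}\label{eq:hbounds}
1-e^{-\lambda}\le h(\lambda)\le e^\lambda-1 .
\end{equation}
Conditioning on the first excitation gives $H=\mathcal T_\lambda H$, where
\begin{equation}\label{eq:first}
\mathcal T_\lambda f(\phi):=\int_\phi^1\lambda e^{-\lambda(y-\phi)}\big[1+f(R(y))\big]\,dy .
\end{equation}
In particular, $H$ is absolutely continuous, and almost everywhere
\begin{equation}\label{eq:ode}
H'+\lambda(H\circ R-H)=-\lambda .
\end{equation}

We first derive \eqref{eq:tree} by freezing the excitations in phase instead of in time. Let $\Pi\subset(0,1)$ be a Poisson set of intensity $\lambda$. A token moves to the right in $[0,1]$. When it arrives at $y\in\Pi$ from the left, it jumps to $R(y)$. When it is at 1, it jumps to $R(1):=0$. For $0<x<1$, let $\Omega_x$ be the event that the token, wherever it starts, eventually arrives at $x$ from the left. Let $\Omega_1$ be the event that, wherever it starts, it eventually visits 1. Put $\omega(x):=\Pr(\Omega_x)$. Adding the point $x$ to $\Pi$ does not affect $\Omega_x$, because the motion is unchanged until the first arrival at $x$ from the left.

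The successive jump points are described by a map $\sigma$ of $\Pi\cup\{1\}$ to itself. Here $\sigma(y)$ is the smallest point of $\Pi$ that exceeds $R(y)$, or 1 if there is none. After the jump at $y$, the token traverses the arc $(R(y),\sigma(y)]$, whose interior contains no point of $\Pi$. Distinct periodic points of $\sigma$ have distinct images and hence disjoint arcs. The token ends up on a periodic orbit, and it can be started on any of them. For $x<1$, the event $\Omega_x$ therefore occurs precisely if $\sigma$ has a single periodic orbit and $x$ lies on one of its arcs. For $y\in\Pi\cup\{1\}$, the event $\Omega_y$ occurs precisely if there is a single periodic orbit and $y$ belongs to it. The increments of $H$ around that orbit add up to zero:
\begin{multline}\label{eq:loop}
\int_0^1\mathbf 1_{\Omega_x}H'(x)\,dx
+\sum_{y\in\Pi}\mathbf 1_{\Omega_y}\big[H(R(y))-H(y)\big]\\
+\mathbf 1_{\Omega_1}h=0 .
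\end{multline}
If there are several periodic orbits, all indicators vanish and \eqref{eq:loop} still holds. We take expectations with the Mecke equation \cite{Last}, $\Ex\sum_{y\in\Pi}f(y,\Pi)=\lambda\int_0^1\Ex f(y,\Pi\cup\{y\})\,dy$. The sum becomes $\lambda\int_0^1\omega\,(H\circ R-H)\,dy$, and \eqref{eq:ode} yields
\begin{equation}
\omega(1)\,h=\lambda\int_0^1\omega(x)\,dx .
\end{equation}
Set $P:=e^\lambda\int_0^1\omega\,dx$ and $Q:=e^\lambda\omega(1)$. Given $|\Pi|=l$, the points are independent and uniform whatever $\lambda$ is, and for $l=0$ all events $\Omega_x$ occur. This proves \eqref{eq:tree}. In particular, $h$ is analytic for $\lambda>0$.

For (i), existence for $m<1$ follows from \eqref{eq:hbounds} and continuity. For uniqueness it suffices to show that $h(\lambda)\le1$ implies $h(\mu)<h(\lambda)$ for all $0<\mu<\lambda$. With $H$ belonging to the rate $\lambda$, we write \eqref{eq:first} as
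\begin{equation}
\begin{aligned}
\mathcal T_\mu H(\phi)&=1-e^{-\mu(1-\phi)}U_\mu(\phi),\\
U_\mu(\phi)&:=1-\int_\phi^1\mu e^{\mu(1-y)}H(R(y))\,dy .
\end{aligned}
\end{equation}
The function $U_\mu(\phi)$ is non-decreasing in $\phi$ and non-increasing in $\mu$, and $h(\lambda)\le1$ means $U_\lambda(0)\ge0$. Hence $U_\mu\ge U_\lambda\ge0$ everywhere, and $\mathcal T_\mu H\le H$. This inequality is strict at $\phi=0$. If $U_\lambda(0)>0$, strictness comes from the exponential factor. If $U_\lambda(0)=0$, the integral does not vanish, and so $U_\mu(0)>0$. The operator $\mathcal T_\mu$ preserves order, and $(\mathcal T_\mu^l0)(0)$ is the mean of $\min\{N,l\}$ at rate $\mu$. From $\mathcal T_\mu^l0\le\mathcal T_\mu^lH\le\mathcal T_\mu H$ we conclude that $h(\mu)<h(\lambda)$.

For (ii), every root of \eqref{eq:h} is a zero of the entire function $Q(z)-zP(z)/m$. This function equals 1 at $z=0$, and its modulus is at most $(1+|z|/m)e^{|z|}$. In Jensen's formula for the circle $|z|=e\Lambda$, each zero with $|z|\le\Lambda$ contributes at least 1. This gives \eqref{eq:linear}.

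For (iii), put $f(x):=\ln h(e^x)=x+f_P(x)-f_Q(x)$, where $f_P(x)=\ln P(e^x)$ and $f_Q(x)=\ln Q(e^x)$. By \eqref{eq:tree}, $f_P$ and $f_Q$ are convex and non-decreasing, with values in $[0,e^x]$. Hence $f_P'(x)\le f_P(x+1)\le e^{x+1}$, and likewise for $f_Q$. With $\gamma:=f_P'+f_Q'$ we have
\begin{equation}
|f'|\le1+\gamma,\qquad|f''|\le\gamma',\qquad\gamma(x)\le2e^{x+1}.
\end{equation}
Let $g$ be obtained from $f$ by truncating its values to $[\ln m_1,\ln m_2]$ and subtracting the midpoint of this interval. Then $|g|\le w/2$, and $g'^2=g'f'$ almost everywhere. The Cauchy--Schwarz inequality and an integration by parts give
\begin{multline}\label{eq:variation}
\Big(\int_{x-1}^x|g'|\Big)^2\le\big[gf'\big]_{x-1}^x-\int_{x-1}^xgf''\\
\le w\,[1+\gamma(x)].
\end{multline}
If $e^x\le\ln2$, the left-hand side vanishes by \eqref{eq:hbounds}. Otherwise the right-hand side is at most $(2e+1/\ln2)we^x<7we^x$. Substituting $\ln m=f(x)$ on each interval of monotonicity of $f$ shows that the integral in \eqref{eq:sqrt} equals $\int_{-\infty}^{\ln\Lambda}|g'|$. We sum over $x=\ln\Lambda-j$, $j\ge0$, and find that it is at most $\sqrt{7w\Lambda}/(1-e^{-1/2})<7\sqrt{w\Lambda}$.

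\smallskip

We turn to (iv) and begin with \eqref{eq:asymptotics}. Throughout the proof of (iv), $O(\cdot)$ hides factors bounded by a fixed power of $M\ge3$. We call $\lambda$ large if its real part exceeds a sufficiently large absolute multiple of $\ln M$.

Put $V:=1+H(2\tau)$. On $Z$ we have $H(\phi)=(1-e^{-\lambda(1-\phi)})V$. We insert this into \eqref{eq:first} and use
\begin{multline}
\int_0^{2\tau}\lambda e^{-\lambda\min\{x/\theta,2\tau\}}dx\\
=\theta(1-e^{-2\lambda\tau})+2\lambda\tau(1-\theta)e^{-2\lambda\tau}.
\end{multline}
For the left end $b$ of a trial segment, this gives
\begin{multline}\label{eq:trialH}
H(b)=1+(1-\theta)V+e^{-2\lambda\tau}\big[H(b+2\tau)\\
-1-(1+2\lambda\tau)(1-\theta)V\big].
\end{multline}
The same calculation for \eqref{eq:mainR} gives, with $v:=qV-2$,
\begin{multline}\label{eq:mainH}
e^{\lambda\tau/2}v=H(c_0)-1-pV-\tfrac12\lambda\tau qV\\
-e^{-2\lambda\tau}\big(e^{-q\lambda\tau}-e^{-\lambda\tau/2}\big)V .
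\end{multline}
Let $\pi_j$ be the probability that a Poisson variable of mean $\lambda\tau$ equals $j$ modulo 4. The jumps \eqref{eq:counterR} preserve $x$, so for $i=0,\dots,3$
\begin{equation}\label{eq:counterH}
H(c_i)=\lambda\tau+\sum_{j=0}^3\pi_{j-i}\,H(c_j+\tau).
\end{equation}
The Poisson generating function gives $\sum_{j=0}^3\pi_j\sin(j\pi/2)=e^{-\lambda\tau}\sin\lambda\tau$.

Together with $H(c_4)=(1-e^{-5\lambda\tau/2})V$, these equations form a finite linear system whose coefficients are entire in $\lambda$. We solve it for large $\lambda$ in the strip $|\mathrm{Im}\,\lambda|\le1$, where $\sum_j|\pi_j|\le e^\tau$. When \eqref{eq:trialH} is inserted into \eqref{eq:counterH}, the unknowns $H(c_j)$ appear on the right only with the factor $e^{-2\lambda\tau}$. By a Neumann series, they are affine functions of $V$ with holomorphic coefficients of size $O(\lambda)$. Inserting these once more yields
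\begin{equation}
H(c_0)=\lambda\tau+1+pV+\tfrac12qVe^{-\lambda\tau}\sin\lambda\tau
\end{equation}
up to an affine function of $V$ with coefficients $O(\lambda e^{-2\lambda\tau})$. Since $qV=2+v$, the term $\lambda\tau$ cancels in \eqref{eq:mainH}, and
\begin{multline}
\big[e^{\lambda\tau/2}+\tfrac12\lambda\tau+O(e^{-\lambda\tau})\big]v\\
=e^{-\lambda\tau}\sin\lambda\tau+O(\lambda e^{-2\lambda\tau}).
\end{multline}
The system thus has a unique solution, which is holomorphic, and $v=e^{-3\lambda\tau/2}\sin\lambda\tau+O(\lambda e^{-2\lambda\tau})$. For $b=0$, \eqref{eq:trialH} reads $h=1+p_0V+O(\lambda e^{-2\lambda\tau})$, and $1+p_0V=m+(m-1)v/2$. This proves \eqref{eq:asymptotics} with $r=O(\lambda e^{-\lambda\tau/2})$. By Cauchy's estimate, $r'$ obeys the same bound on the real axis. Hence for each $k\ge k_0$ there is a root $\lambda_k=k\pi/\tau+O(ke^{-k\pi/2})$ of \eqref{eq:h}, which implies \eqref{eq:ladder}. At this root, $\eta:=\lambda h'(\lambda)$ satisfies
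\begin{equation}\label{eq:eta}
(-1)^k\eta>0,\qquad\eta=O(\lambda e^{-3\lambda\tau/2}).
\end{equation}

Next we derive a stability criterion for any $R$ with $R<1$ almost everywhere. As in Cormier's treatment of stochastically firing neurons \cite{Cormier}, we extend the perturbation by zero to negative times and apply the implicit function theorem. Fix a stationary solution $(\rho_0,\lambda)$ and measure time in units of $1/\lambda$. Expectations refer to the stationary cycle, which has excitations at the ages $t_1,\dots,t_N$, and we put $t_0:=0$. In these units $\Ex T=\Ex N=m$. Moreover, $t_N<T$ almost surely.

Write the perturbed rate as $1+u(t)$, with $u=0$ for $t<0$, and the initial density as $(1+\xi)\rho_0$, with $\int\xi\rho_0\,d\phi=0$. Cycles without excitations bound $\rho_0$ away from zero, so $\xi$ is uniformly small for the initial data in \eqref{eq:stable}. For $t\ge0$ and $0\le a\le T$, define
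\begin{equation}\label{eq:weight}
W(t,a):=\Xi\,e^{-\int_{t-a}^tu}\prod_{i\ge0:\,t_i\le a}\big[1+u(t-a+t_i)\big],
\end{equation}
where $\Xi=1+\xi(\phi_{a-t})$ if $a>t$ and $\Xi=1$ otherwise. Suppose that oscillators are removed when they fire and that new ones are injected at $\phi=0$ at the rate $(1+u)/m$. Then $W$ is the weight, relative to the stationary state, of the history of an oscillator of age $a$ at time $t$. The factor with $i=0$ accounts for the injection, $\Xi$ for the initial density, and the rest is the likelihood ratio of the two Poisson processes. Consequently
\begin{equation}\label{eq:density}
\int_0^1f\rho(\cdot,t)\,d\phi=\frac1m\,\Ex\int_0^Tf(\phi_a)W(t,a)\,da ,
\end{equation}
and the rate of removal is $\Ex W(t,T)/m$. We have a solution of the model precisely if removal and injection balance:
\begin{equation}\label{eq:renewal}
1+u(t)=\Ex W(t,T).
\end{equation}
The excess mass is $S/m$, where $S(t):=\Ex\int_0^T[W(t,a)-1]\,da$. It satisfies $S(0)=0$ and $S'=1+u-\Ex W(\cdot,T)$. Therefore \eqref{eq:renewal} is equivalent to $S'+S=0$, that is, to
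\begin{equation}\label{eq:Psi}
\Psi(u,\xi):=1+u-\Ex W(\cdot,T)+S=0 .
\end{equation}
This form removes the neutral mode due to conservation of mass.

We work in the Banach algebra of finite signed measures on $[0,\infty)$, with convolution as product and total variation as norm. A hat denotes the Laplace transform. For a measure $Y$ with finite first moment, let $\Dop Y$ be the measure with density $-Y((t,\infty))$. Its transform is $[\hat Y(s)-\hat Y(0)]/s$. Define
\begin{equation}\label{eq:X}
X:=\Ex\Big[\delta_0-\sum_{i=0}^N\delta_{T-t_i}+\mathbf 1_{[0,T]}\,dt\Big]
\end{equation}
and $A:=(1+\Dop)X$. By \eqref{eq:weight}, the parts of $1+u-\Ex W(\cdot,T)$ and of $S$ that are linear in $u$ are $X*u$ and $\Dop X*u$. Hence $\partial_u\Psi(0,0)$ is convolution with $A$. From $\Ex T=\Ex N$ we get $\hat X(0)=0$ and $\hat A=(1+1/s)\hat X$. If $u$ is taken to be constant on the whole time axis and $\xi=0$, then $S=h(\lambda(1+u))-m$. Differentiation at $u=0$ gives
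\begin{equation}
\hat A(0)=\lambda h'(\lambda)=\eta .
\end{equation}
Since $t_N<T$, we have $\hat A(s)\to1$ as $s\to\infty$. For $\eta<0$ there is thus an $s>0$ with $\hat X(s)=0$, and $u=e^{st}$ is a growing, mass-preserving solution of the linearized equations. By \eqref{eq:eta}, this settles odd $k$.

We claim that the stationary solution is stable if $A$ is invertible in the algebra. By \eqref{eq:tail}, $\Theta:=2+N+T$ has a finite exponential moment, so $e^{\delta t}A\to A$ in norm as $\delta\to0$. Invertible elements form an open set. For small $\delta>0$, convolution with $A$ is therefore an isomorphism of the space of Borel functions on $[0,\infty)$ with norm $\|u\|=\sup_te^{\delta t}|u(t)|$. The weight $W(t,a)$ depends on $u$ only through its values in $[t-T,t]$, and on $\xi$ only if $T>t$. On the ball $\|u\|,\sup|\xi|\le\varepsilon$, its $j$th derivative with respect to $(u,\xi)$ is thus bounded by
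\begin{equation}\label{eq:derivative}
\Theta^je^{\varepsilon\Theta}e^{\delta(T-t)},\qquad j=1,2 .
\end{equation}
For small $\varepsilon$ and $\delta$, it follows that $\Psi$ is a continuously differentiable map into the weighted space. The implicit function theorem provides a solution of \eqref{eq:Psi} with $\|u\|\le C\sup|\xi|$. With \eqref{eq:density} and \eqref{eq:derivative}, this gives \eqref{eq:stable}.

There is no other solution with the same initial density. Suppose that two solutions agree up to $t_*$, and let $d$ be the essential supremum of the difference of their rates on $[t_*,t_*+\varepsilon]$, where $\varepsilon\le1$. Then \eqref{eq:renewal} gives
\begin{equation}
d\le d\;\Ex\big[C^{N'+1}\big(\varepsilon+\#\{i:T-t_i\le\varepsilon\}\big)\big].
\end{equation}
Here $C$ depends on local bounds for the two rates, and $N'$ counts the $t_i$ in $[T-t_*-1,T]$. All exponential moments of $N'$ are finite, as one sees by splitting according to $\lfloor T\rfloor$ and applying the Cauchy--Schwarz inequality. Since $t_N<T$, the expectation tends to 0 with $\varepsilon$, and so $d=0$ for small $\varepsilon$. This proves the claim.

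It remains to invert $A$ for even $k$. We compare the true cycle with an ideal one that consists of independent trials. A trial with parameter $\theta=1-\bar\theta$ uses two exponential waiting times $x,y$ of mean 1 and has an excitation at time $x$. If $x+y>x/\theta$, the trial succeeds, and the cycle ends at time $x/\theta$. Otherwise the trial ends with a second excitation at time $x+y$, and the next one begins. The first trial has parameter $q_0$. All later ones have parameter $q$, and their mean number is $p_0/q$. A star marks quantities of the ideal cycle.

Put $z=1+s$, and let $D$ be the duration of a trial. Direct integration gives
\begin{equation}
\begin{aligned}
\Ex[e^{-sD};\text{success}]&=\theta/z,\\
\Ex[e^{-sD};\text{failure}]&=\bar\theta/z^2,\\
\Ex[e^{-s(D-x)};\text{success}]&=\theta/(1+\bar\theta s),\\
\Ex[e^{-s(D-x)};\text{failure}]&=\bar\theta/(1+\bar\theta s).
\end{aligned}
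\end{equation}
The time from the start of a trial to the firing thus has the transform $F_\theta=\theta/z+\bar\theta F/z^2$, where $F=F_q=qz/(z^2-p)$. By \eqref{eq:X}, $\hat X_*$ equals $1-F_{q_0}$ minus
\begin{equation}\label{eq:compensated}
\Ex\Big[\sum_{i=1}^Ne^{-s(T-t_i)}-\int_0^Te^{-s(T-t)}dt\Big].
\end{equation}
Given that a trial takes place, its contribution to \eqref{eq:compensated} is
\begin{multline}
\frac{\theta+\bar\theta F}{1+\bar\theta s}+\bar\theta F-\frac{\theta+\bar\theta F-F_\theta}{s}\\
=\big[\theta+\bar\theta F-F_\theta\big]-\frac{\theta\bar\theta s}{1+\bar\theta s}\Big(1-\frac Fz\Big).
\end{multline}
We add the term for $\theta=q_0$ and $p_0/q$ times the term for $\theta=q$. The square brackets add up to $1-F_{q_0}$, and so
\begin{equation}
\hat X_*=\frac{s(s+2)}{z^2-p}\;p_0s\Big(\frac{q_0}{1+p_0s}+\frac p{1+ps}\Big).
\end{equation}
Define $B:=(1+\Dop)^2X$, and $B_*$ in the same way. As $\hat X_*$ has a double zero at the origin, $\hat B_*=z^2\hat X_*/s^2$, that is,
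\begin{equation}
\hat B_*=\frac{(s+1)^2(s+2)(s+1+q_0/p)}{(z-\sqrt p)(z+\sqrt p)(s+1/p_0)(s+1/p)} .
\end{equation}
This is a product of four factors $(s+\alpha)/(s+\alpha')$, in which $\alpha,\alpha'>0$ and their reciprocals are $O(1)$. Such a factor is the transform of $\delta_0+(\alpha-\alpha')e^{-\alpha't}dt$. Hence $B_*$ is invertible, and $\|B_*^{-1}\|$, $\|\Dop B_*\|$, and $\beta:=1/\hat B_*(0)>0$ are all $O(1)$.

Now drive the true and the ideal cycle with the same waiting times. By \eqref{eq:trialR} and \eqref{eq:mainR}, they have the same $T$ and $t_i$ if $x+y<\lambda\tau/2$ in every trial. This fails with probability at most
\begin{equation}\label{eq:coupling}
(1+p_0/q)(1+\lambda\tau/2)\,e^{-\lambda\tau/2}.
\end{equation}
Both $B$ and $B_*$ are expectations of random measures of norm at most $\Theta^3$, since $\Dop$ has norm at most $T$ on measures supported in $[0,T]$. For the ideal cycle, $\Ex\Theta^6=O(1)$.

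To bound this moment for the true cycle, we return briefly to the original time unit. With probability at least $1/2$, each of eight consecutive time intervals of length $\tau/2$ contains an excitation, so that all gaps in this period are shorter than $\tau$. An oscillator with arbitrary initial phase then fires or is reset to $2\tau$ within the period. Indeed, in the slowest case its first excitation finds it in a counter segment. It enters a trial segment within the time $\tau$, is sent to $Z$ within another $\tau$, and fires or is reset within a third. After a reset, it fires within the time $\tau/2$ with probability at least $q(1-e^{-\lambda\tau/2})\ge q/2$. From any phase, it therefore fires within one original time unit with probability at least $q/4$.

In the rescaled units this means $\Pr(T>l\lambda)\le(1-q/4)^l$. Splitting according to $\lfloor T/\lambda\rfloor$ and using the Cauchy--Schwarz inequality, we obtain $\Ex\Theta^6=O(\lambda^6)$. The same inequality, applied with \eqref{eq:coupling}, now gives
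\begin{equation}\label{eq:close}
\|B-B_*\|=O(\lambda^4e^{-\lambda\tau/4}).
\end{equation}
From $B=(1+\Dop)A$ we have $(1+s)\hat A=s\hat B+\eta$. With $Y:=B-B_*-\eta\beta\,\Dop B_*$, this can be written as
\begin{equation}
\hat A=\frac{s+\eta\beta}{s+1}\Big[\hat B_*+\frac s{s+\eta\beta}\,\hat Y\Big].
\end{equation}
For even $k$ we have $\eta\beta>0$. The first factor then belongs to an invertible measure, and $s/(s+\eta\beta)$ belongs to a measure of norm 2, however small $\eta$ is. By \eqref{eq:eta} and \eqref{eq:close}, $2\|Y\|\,\|B_*^{-1}\|<1$ for $k\ge k_0$. The bracket is thus invertible as well, and the solution is stable.

For the last sentence of (iv), modify $R$ on a set of measure $\varepsilon$ so that it becomes smooth, takes values in $[0,1)$, and equals the identity near 0 and 1. In the original time unit, a cycle has an excitation in this set with probability at most $\lambda\varepsilon\,\Ex(N+1)$. The distribution of $(T,t_1,\dots,t_N)$ therefore converges in total variation as $\varepsilon\to0$, locally uniformly in $\lambda$. It is also continuous in $\lambda$ in total variation, because the likelihood ratio $(\mu/\lambda)^Ne^{(\lambda-\mu)T}$ tends to 1 as $\mu\to\lambda$. The bound \eqref{eq:tail} is uniform in $R$, so the modified $h$ converges locally uniformly. Since $h-m$ changes sign at $\lambda_k$, the modified equation has a root that tends to $\lambda_k$. The corresponding measures $A$, expressed in the original time unit, converge in norm. Invertibility and the sign of $\hat A(0)$ thus persist for finitely many $k$ at once. This completes the proof of (iv).

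\smallskip

For (v) we use a cascade of tests for the size of $\lambda$, in the spirit of finite-memory estimators \cite{Leighton,Berg}. A trap is an interval $[b,b+\ell)$ whose initial part $[b,b+d)$, the hole, is mapped to a prescribed target, while the rest is mapped to $b$. An oscillator at $b$ makes independent attempts to leave. Each attempt ends in the hole with probability $1-e^{-\lambda d}$ and at the right end with probability $e^{-\lambda\ell}$.

Fix $K\ge1$ with $12m_2e^{-K/2}<m_1-1$. Let $L$ be a large integer, and put $\varepsilon=e^{-3KL}$. We set $R=1/3$ on $[0,2m_2\varepsilon)$ and $R=1$ on the rest of $[0,1/3)$. We divide $[1/3,2/3)$ into $L$ traps of length $\ell=1/(3L)$. The $i$th of them has the hole width
\begin{equation}
d_i=e^{-K(2L-i)}/(3KL^2),
\end{equation}
and its target is $2/3$ for odd $i$ and 1 for even $i$. Finally, $[2/3,1)$ is a trap with hole width $\varepsilon$ and target 1.

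We evaluate $h$ at $\lambda=3KL(2L-j+\frac12)$ for $j=1,\dots,L$. These rates lie in $[3KL^2,6KL^2]$. The odds that trap $i$ is left through its hole, rather than at its right end, are therefore within a factor 2 of $e^{K(i-j+1/2)}$. An oscillator that starts at $1/3$ takes a hole $i<j$ with probability at most $4e^{-K/2}$, and it passes trap $j$ with probability at most $2e^{-K/2}$. Its probability $\kappa$ of reaching $2/3$ is thus at most $6e^{-K/2}$ for even $j$, and at least $1-6e^{-K/2}\ge1/2$ for odd $j$. In $[1/3,2/3)$ it receives on average at most $Le^{\lambda\ell}\le Le^{2KL}$ excitations.

As $L\to\infty$, we have $\lambda\varepsilon Le^{2KL}\to0$ and $e^{-\lambda/3}=o(\lambda\varepsilon)$, uniformly in $j$. Hence a cycle reaches $1/3$ with probability $(1+o(1))\,2m_2\lambda\varepsilon$, and $H(2/3)=(1+o(1))/(\lambda\varepsilon)$. It follows that
\begin{equation}
h(\lambda)=1+2m_2\kappa+o(1).
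\end{equation}
For large $L$, this is below $m_1$ for even $j$ and above $m_2$ for odd $j$. Thus $n(m,6KL^2)\ge L-1$ for all $m\in[m_1,m_2]$, and (v) follows with $L=\lfloor\sqrt{\Lambda/(6K)}\rfloor$.

For (vi), let $g(\phi)=\phi\max\{1-2\phi,0\}(2+\sin\ln\phi)$, with $g(0)=0$. This function has values in $[0,3/8]$ and Lipschitz constant at most 4. For $0<\varepsilon\le1$, the curve $R=1-\varepsilon g$ satisfies $R(\phi)>\phi$ and $R>1/2$, and it equals 1 on $[1/2,1)$. By \eqref{eq:first},
\begin{equation}
h(\lambda)=1-e^{-\lambda}+\int_0^1\lambda e^{-\lambda y}\big(1-e^{-\varepsilon\lambda g(y)}\big)\,dy .
\end{equation}
We substitute $x=\lambda y$ and let $\lambda=e^{2\pi k+\vartheta}$ with integer $k\to\infty$. By dominated convergence, $h$ tends to
\begin{multline}
1+\int_0^\infty e^{-x}\big(1-e^{-\varepsilon x[2+\sin(\ln x-\vartheta)]}\big)\,dx\\
=1+2\varepsilon+\varepsilon\,\mathrm{Im}\big[e^{-\mathrm i\vartheta}\Gamma(2+\mathrm i)\big]+O(\varepsilon^2),
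\end{multline}
where the error is uniform in $\vartheta$. Since $\Gamma(2+\mathrm i)\ne0$, the function $h$ crosses $1+2\varepsilon$ infinitely often if $\varepsilon$ is small. Now place $l$ reduced copies side by side, which gives the curve $[\lfloor l\phi\rfloor+R(l\phi\bmod1)]/l$. An oscillator traverses the copies one after the other and enters each at its left end, so $h(\lambda)$ is replaced by $l\,h(\lambda/l)$. The new curve jumps only upwards, has slope at least $-4\varepsilon$, and satisfies $0<\Delta\le1/l$. Choosing $4\varepsilon\le\delta$, $l\ge1/\delta$, and $m=l(1+2\varepsilon)$ proves (vi).

\begin{thebibliography}{99}

\bibitem{Winfree} Winfree A. T., \emph{The Geometry of Biological Time} (Springer, New York) 1980.

\bibitem{Mirollo} Mirollo R. E. and Strogatz S. H., \emph{SIAM J. Appl. Math.}, \textbf{50} (1990) 1645.

\bibitem{Abbott} Abbott L. F. and van Vreeswijk C., \emph{Phys. Rev. E}, \textbf{48} (1993) 1483.

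\bibitem{Omurtag} Omurtag A., Knight B. W. and Sirovich L., \emph{J. Comput. Neurosci.}, \textbf{8} (2000) 51.

\bibitem{Mauroy} Mauroy A. and Sepulchre R., \emph{IEEE Trans. Autom. Control}, \textbf{58} (2013) 1154; arXiv:1102.4511.

\bibitem{Carrillo} Carrillo J. A., Dou X., Roux P. and Zhou Z., \emph{Classical solutions of a mean field system for pulse-coupled oscillators: long time asymptotics versus blowup}, arXiv:2404.13703.

\bibitem{Caceres} C\'aceres M. J., Carrillo J. A. and Perthame B., \emph{J. Math. Neurosci.}, \textbf{1} (2011) 7.

\bibitem{Dumont} Dumont G. and Gabriel P., \emph{The mean-field equation of a leaky integrate-and-fire neural network: measure solutions and steady states}, arXiv:1710.05596.

\bibitem{Perthame} Perthame B., Rieutord C. and Salort D., \emph{On the Integrate-and-Fire model with superlinear drift}, arXiv:2610.41497.

\bibitem{Avram} Avram F., \emph{Threshold networks: global convergence, arbitrary multistability, and cusp bifurcations}, arXiv:2611.41786.

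\bibitem{RL} Rothkegel A. and Lehnertz K., \emph{EPL}, \textbf{105} (2014) 30003; arXiv:1403.0102.

\bibitem{Guevara} Guevara M. R., Glass L. and Shrier A., \emph{Science}, \textbf{214} (1981) 1350.

\bibitem{Klinshov} Klinshov V., L\"ucken L., Shchapin D., Nekorkin V. and Yanchuk S., \emph{Phys. Rev. Lett.}, \textbf{114} (2015) 178103.

\bibitem{Leighton} Leighton F. T. and Rivest R. L., \emph{IEEE Trans. Inf. Theory}, \textbf{32} (1986) 733.

\bibitem{Floyd} Floyd C. \emph{et al.}, \emph{Limits on the computational expressivity of non-equilibrium biophysical processes}, arXiv:2409.05827.

\bibitem{Last} Last G. and Penrose M., \emph{Lectures on the Poisson Process} (Cambridge University Press) 2017, Theorem 4.1.

\bibitem{Cormier} Cormier Q., \emph{Mean-field model of Integrate-and-Fire neurons: non-linear stability of the stationary solutions}, arXiv:2002.08649.

\bibitem{Berg} Berg T., Ordentlich O. and Shayevitz O., \emph{Proc. Mach. Learn. Res.}, \textbf{134} (2021) 566.

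\end{thebibliography}

\end{document}
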